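# Bounding Logical Obstructions to Set Agreement in Dynamic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A logical obstruction is a positive epistemic formula about input values that is valid in the model of a task but not in the model of a protocol. Hoshino proved that, for three processes and at least two rounds of immediate snapshot, 2-set agreement has no logical obstruction, even with distributed knowledge. The case of more processes was left as a conjecture.

We prove a non-existence theorem for arbitrary dynamic networks. Suppose that every communication graph has at most $s$ source components and that $k\ge 6s-4$. Then, after sufficiently many rounds, $k$-set agreement has no logical obstruction, even with common distributed knowledge. The bound on $k$ is independent of the number of processes. It is optimal up to a constant factor for every oblivious message adversary, taking $s$ to be the largest number of source components in its graphs. For some adversaries, obstructions exist for every number of rounds up to $k=2s-1$, whereas without distributed knowledge they eventually disappear for all $k>s$. For immediate snapshot, we show that two rounds exclude obstructions for any number of processes and any $k\ge2$. This settles Hoshino's conjecture with the least possible number of rounds.

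## 1 Introduction

In the $k$-set agreement task, each process must decide the input of some process, and at most $k$ different values may be decided. Its unsolvability in the standard asynchronous models is a central result of the topological theory of distributed computing [11].

Goubault, Ledent and Rajsbaum [10] introduced a logical method for proving such results. One exhibits a *logical obstruction*: a positive epistemic formula that is valid in the simplicial model of the task and fails in that of the protocol. They found obstructions for consensus and approximate agreement. Using distributed knowledge, Nishida [14] found one for $k$-set agreement and a single round of immediate snapshot. Yagi and Nishimura [16] carried it over to single-round protocols under superset-closed adversaries.

The method is incomplete, as a bisimulation argument first showed [9]. Hoshino [13] proved that, for finite models, obstructions are absent exactly when a total simulation exists. By constructing a simulation, Hoshino showed that distributed knowledge gives no obstruction to 2-set agreement for three processes and two or more rounds of immediate snapshot [13, Theorem 4.13]. The construction relies on inspecting the twice subdivided triangle. The same paper conjectures that, given enough rounds, the conclusion holds for any number of processes and any $k\ge2$, also in the presence of common knowledge. On the other hand, it finds obstructions for some networks whose communication graphs are fixed in advance.

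We ask which property of a network determines how much the logical method can prove about set agreement when the number of rounds is unrestricted. For oblivious message adversaries the answer, up to a constant factor, is the number of *source components*: the strongly connected groups of processes that hear from nobody else in a round.

Our results are as follows. Throughout, there are $n$ processes and a finite set of at least $n$ input values.

- If all communication graphs have at most $s$ source components and $k\ge6s-4$, then $k$-set agreement has no obstruction after a number of rounds that depends only on $n$ and $s$. This holds even with common distributed knowledge (Theorem 4.8, the main theorem).
- For the same protocols but without distributed knowledge, $k\ge s+1$ and $n^3$ rounds suffice (Theorem 3.4).
- If an oblivious adversary has a graph with $s$ source components, then obstructions exist for all $k<s$ and all numbers of rounds. When $n\ge2s$, there is an adversary with exactly $s$ source components in every graph for which distributed knowledge extends this range to $k<2s$ (Section 5).
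- If in each of the first two rounds some process is heard by everyone, then two rounds exclude obstructions for every $k\ge2$ (Theorem 4.10). This covers immediate snapshot and proves both parts of the conjecture.

Table 1 compares these results with earlier ones.

**Table 1.** Logical obstructions to $k$-set agreement after $r$ rounds. The languages are defined in Section 2.

| Protocol | Parameters | Logical obstruction |
|---|---|---|
| Immediate snapshot | $k<n$, $r=1$ | exists in $\mathcal L_D^+$ [14] |
| | $k\ge2$, all $r$ | none in $\mathcal L_K^+$ [13] |
| | $n=3$, $k=2$, $r\ge2$ | none in $\mathcal L_D^+$ [13] |
| | all $n$, $k\ge2$, $r\ge2$ | none in $\mathcal L_{CD}^+$ (Theorem 4.10) |
| Any oblivious adversary whose largest number of source components is $s$ | $k<s$, all $r$ | exists in $\mathcal L_K^+$ (Proposition 5.1) |
| | $k>s$, $r\ge n^3$ | none in $\mathcal L_{CK}^+$ (Theorem 3.4) |
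| | $k\ge6s-4$, large $r$ | none in $\mathcal L_{CD}^+$ (Theorem 4.8) |
| $s$ independent pairs running immediate snapshot | $k<2s$, all $r$ | exists in $\mathcal L_D^+$ (Proposition 5.2) |

The proof of the main theorem uses three known tools. The first is the unravelling of a model into trees, standard in modal logic [2] and in the study of pebble games [5]. The second is averaging in rooted networks, as used by Charron-Bost, Függer and Nowak [4]. The third is the theorem of Bonamy et al. [3] that graphs of bounded treewidth have asymptotic dimension at most one. The main new step is a recursion over nested time intervals, with a counting argument that charges additional decision values to additional source components. Networks with several source components have been studied for algorithmic purposes in [1, 7, 8].

As in [13], atomic propositions refer only to inputs. With propositions about decisions one can prove further unsolvability results, including that of multi-round set agreement [6, 15]. Our theorems do not concern that extended setting.

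Section 2 fixes the models and languages. Sections 3 and 4 prove non-existence without and with distributed knowledge, respectively. Section 5 gives the obstructions that bound these results from below, and Section 6 states what remains open.

## 2 Preliminaries

Fix a set $\Pi=\{1,\dots,n\}$ of agents, where $n\ge2$, and a finite set $V^{in}\supseteq\Pi$ of input values.

### 2.1 Simplicial models and epistemic formulas

**Definition 2.1 (Simplicial model).** A *simplicial model* is a finite simplicial complex with a coloring $\chi$ of its vertices by agents, such that each facet has exactly one vertex of each color. Each vertex of color $a$ is labeled by an atomic proposition $\mathtt{input}_a^v$ with $v\in V^{in}$.

We write $l(X)$ for the set of labels of a facet $X$. For $A\subseteq\Pi$, we write $X\sim_AY$ if $A\subseteq\chi(X\cap Y)$.

**Definition 2.2 (Positive formulas).** The language $\mathcal L_{CD}^+$ is generated by
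$$\varphi::=p\mid\neg p\mid\varphi\vee\varphi\mid\varphi\wedge\varphi\mid \mathrm D_A\varphi\mid \mathrm C_{\mathcal B}\varphi ,$$
where $p$ is atomic, $A\subseteq\Pi$, and $\mathcal B$ is a family of subsets of $\Pi$. At a facet $X$:

- $p$ is true if $p\in l(X)$;
- $\mathrm D_A\varphi$ is true if $\varphi$ is true at every $Y$ with $X\sim_AY$;
- $\mathrm C_{\mathcal B}\varphi$ is true if $\varphi$ is true at every facet reachable from $X$ by finitely many steps $\sim_A$ with $A\in\mathcal B$.

A formula is *valid* in a model if it is true at every facet.

We write $\mathrm K_a$ for $\mathrm D_{\{a\}}$. Omitting $\mathrm C_{\mathcal B}$ gives the language $\mathcal L_D^+$. Allowing only singletons $A$ and families $\mathcal B$ of singletons gives $\mathcal L_{CK}^+$. Making both restrictions gives $\mathcal L_K^+$.

### 2.2 Protocols, tasks and logical obstructions

A *communication graph* is a directed graph on $\Pi$ with all self-loops. An edge $(b,a)$ means that $a$ hears $b$. A *source component* is a strongly connected component that no edge enters from outside. A *broadcaster* is an agent heard by all agents.

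**Definition 2.3 (Protocol).** An *$r$-round protocol* $P$ is a non-empty set of sequences $(G_1,\dots,G_r)$ of communication graphs. It is *$s$-rooted* if each of these graphs has at most $s$ source components.

An *execution* consists of a sequence in $P$ and an input map $I\colon\Pi\to V^{in}$. Its *states* are
$$x_a^0=(a,0,I(a)),\qquad x_a^t=\bigl(a,t,\{x_b^{t-1}\mid (b,a)\in G_t\}\bigr)\quad(1\le t\le r).$$
The states at time $r$ are *final*. The model $\mathcal I[P]$ has one facet $\{x_a^r\mid a\in\Pi\}$ for each execution, and $x_a^r$ has color $a$ and label $\mathtt{input}_a^{I(a)}$.

A facet determines its execution, so we identify the two. For $t\ge1$, the states in the third component of $x_a^t$ are its *parents*. The *ancestors* of a state are the state itself, its parents, their parents, and so on.

We write $\mathrm{Anc}_\tau(x)$ for the set of ancestors of $x$ at time $\tau$, and extend this notation to sets of states by taking unions. The set $\mathrm{seen}(x)$ consists of the input values in $\mathrm{Anc}_0(x)$. These sets depend only on $x$, and not on the execution containing it. Note that states without a common ancestor at time $\tau$ have none at any later time.

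An *oblivious adversary* is a non-empty set $\mathcal G$ of communication graphs. It gives the protocols $\mathcal G^r$ for $r\ge1$. We write $s(\mathcal G)$ for the largest number of source components of a graph in $\mathcal G$. Immediate snapshot is the adversary $\mathcal{IS}$ whose edge relations are the total preorders on $\Pi$. Each of its graphs has a broadcaster, so $s(\mathcal{IS})=1$.

**Definition 2.4 (Set agreement and logical obstruction).** For $k\ge1$, the model $\mathcal I[\mathcal{SA}_k]$ has the facets
$$\langle I,d\rangle=\{(a,I(a),d(a))\mid a\in\Pi\},$$
where $I,d\colon\Pi\to V^{in}$ satisfy $d(\Pi)\subseteq I(\Pi)$ and $|d(\Pi)|\le k$. The vertex $(a,v,w)$ has color $a$ and label $\mathtt{input}_a^v$.

A *logical obstruction to the solvability of $\mathcal{SA}_k$ by $P$* is a positive formula that is valid in $\mathcal I[\mathcal{SA}_k]$ but not in $\mathcal I[P]$.

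### 2.3 Simulations

**Definition 2.5 (Simulation [13]).** Let $S$ relate facets of $\mathcal I[P]$ to facets of $\mathcal I[\mathcal{SA}_k]$. Consider the following conditions on all pairs $X\mathrel SX'$.

- **(Atom)** $l(X)=l(X')$.
- **(K-Forth)** Whenever $X\sim_{\{a\}}Y$, some $Y'$ satisfies $Y\mathrel SY'$ and $X'\sim_{\{a\}}Y'$.
- **(D-Forth)** For every $Y$, some $Y'$ satisfies $Y\mathrel SY'$ and $\chi(X\cap Y)\subseteq\chi(X'\cap Y')$.

A *K-simulation* satisfies (Atom) and (K-Forth). A *D-simulation* satisfies (Atom) and (D-Forth). A simulation is *total* if every facet of $\mathcal I[P]$ is related to some facet.

**Proposition 2.6.**

1. A total K-simulation excludes logical obstructions in $\mathcal L_{CK}^+$, and a total D-simulation excludes them in $\mathcal L_{CD}^+$.
2. If no total D-simulation exists, then $\mathcal L_D^+$ contains a logical obstruction.

*Proof.* Part 2 is [13, Corollary 5.14].

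Part 1 follows the argument of [13, Theorems 3.6 and 4.7]. We show by induction on $\varphi$ that if $X\mathrel SX'$ and $\varphi$ is true at $X'$, then it is true at $X$. Literals are handled by (Atom), and conjunction and disjunction are immediate.

For a modal operator, take a step or a finite path from $X$ to $Y$ of the kind over which the operator quantifies. Applying the Forth condition once per step gives a path of the same kind from $X'$ to some $Y'$ with $Y\mathrel SY'$. The subformula is true at $Y'$, and hence at $Y$. Finally, totality transfers validity from $\mathcal I[\mathcal{SA}_k]$ to $\mathcal I[P]$. ∎

## 3 Non-existence of logical obstructions without distributed knowledge

The two lemmas of this section will also be used for the main theorem.

### 3.1 States with disjoint pasts

The first lemma is a version, for $s$ source components, of the fact that a long product of rooted graphs is nonsplit [4]. Related bounds appear in [7, 8].

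**Lemma 3.1.** In an execution of an $s$-rooted protocol, suppose that $\ell$ states at time $t$ have pairwise disjoint sets of ancestors at some time $t'\le t-n$. Then $\ell\le s$.

*Proof.* For $t-n\le\tau\le t$, let $A_e(\tau)$ be the set of agents whose states at time $\tau$ are ancestors of the $e$-th given state. For fixed $\tau$ these sets are non-empty and pairwise disjoint. The self-loops give $A_e(\tau)\subseteq A_e(\tau-1)$.

The total size of the sets lies between $1$ and $n$, so it cannot change in all $n$ rounds. Hence, for some $\tau$, we have $A_e(\tau)=A_e(\tau-1)$ for every $e$. No edge of $G_\tau$ enters $A_e(\tau)$ from outside, so each of these $\ell$ disjoint sets contains a source component of $G_\tau$. ∎

**Definition 3.2 (Segment and descent).** Put $N=n^2$. A *segment* is a time interval $[\tau_0,\tau_N]$ divided into $N$ *pieces* $[\tau_{j-1},\tau_j]$, where $\tau_0<\dots<\tau_N$. Relative to this segment, we put
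$$Q(y)=\mathrm{Anc}_{\tau_0}(y)$$
for each state $y$ at a time $\tau_j$. For $j\ge1$, such a state is *calm* if $Q(z)=Q(y)$ for all $z\in\mathrm{Anc}_{\tau_{j-1}}(y)$.

A *descent* is a sequence of states $y_N,\dots,y_0$, with $y_j$ at time $\tau_j$, such that for every $j\ge1$:

- $y_{j-1}$ is an ancestor of $y_j$;
- if $y_j$ is not calm, then $Q(y_{j-1})\subsetneq Q(y_j)$.

An ancestor $z$ of $y$ always satisfies $Q(z)\subseteq Q(y)$. Thus every state at time $\tau_N$ is the beginning of some descent.

**Lemma 3.3.**

1. Given at most $n$ descents through a segment, there is an index $j\ge1$ at which all of them are calm.
2. Two calm states at time $\tau_j$ with different sets $Q$ have no common ancestor at time $\tau_{j-1}$.

*Proof.* Along a descent, $|Q|$ stays between $1$ and $n$, never increases, and decreases after each state that is not calm. So each descent excludes at most $n-1$ indices. Since $n(n-1)<N$, part 1 follows.

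In part 2, the set $Q$ of a common ancestor would be equal to both of the given sets. ∎

### 3.2 Non-existence for $k>s$

**Theorem 3.4.** Let $P$ be an $s$-rooted protocol with at least $n^3$ rounds, and let $k\ge s+1$. Then $\mathcal L_{CK}^+$ contains no logical obstruction to the solvability of $\mathcal{SA}_k$ by $P$.

*Proof.* We first show that every execution $Y$ has a set $U_Y$ of at most $s$ values that meets $\mathrm{seen}(y)$ for each of its final states $y$.

Regard $[0,n^3]$ as a segment with pieces of length $n$. Choose a descent from each state of $Y$ at time $n^3$, and an index at which all these descents are calm. By Lemmas 3.3(2) and 3.1, at most $s$ different sets $Q$ occur at that index. Pick an initial state from each of them, and let $U_Y$ consist of their inputs. Every final state has one of the picked states as an ancestor, as required.

We now use the relation from [13, Theorem 3.13]. Relate $X=\{x_a\mid a\in\Pi\}$ to a facet $\langle I,d\rangle$ if $I$ is the input map of $X$ and $d(a)\in\mathrm{seen}(x_a)$ for all $a$. This relation satisfies (Atom). It is total, because all decisions can be chosen in $U_X$.

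To verify (K-Forth), let $X\sim_{\{a\}}Y$. Keep the decision of $a$, and let every other agent decide a value of $U_Y$ that it has seen in $Y$. At most $s+1$ values are decided, and all are inputs of $Y$. The relation is therefore a total K-simulation, and Proposition 2.6 applies. ∎

## 4 Non-existence of logical obstructions with distributed knowledge

The preceding proof has to retain only one old decision. Condition (D-Forth) can force us to retain many, so repeating that construction could accumulate more and more values. We therefore choose decisions for a whole tree of executions at once.

### 4.1 D-simulation via execution trees

**Definition 4.1 (Execution tree).** An *execution tree* for $P$ is a finite tree $T$ with an execution $X_p$ of $P$ at each node $p$.

A *copy* of a state $x$ is a pair $(x,T')$, where $T'$ is a connected component of the subgraph of $T$ induced by the nodes whose executions contain $x$. The copy is *present at* the nodes of $T'$.

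If $z$ is an ancestor of $x$, then every execution containing $x$ contains $z$. Hence exactly one copy $(z,T'')$ satisfies $T'\subseteq T''$. These copies are the *ancestors* of $(x,T')$.

The sets $\mathrm{Anc}_\tau$ and $Q$, and the notion of calmness, are thereby defined for copies without reference to a node of $T$. The copies present at a node $p$ are closed under taking ancestors. They correspond bijectively to the states of $X_p$, with the same ancestor relation. Lemmas 3.1 and 3.3 therefore apply to them.

**Lemma 4.2.** Suppose that, in every execution tree for $P$, each copy of a final state $x$ can be assigned a value in $\mathrm{seen}(x)$ so that the copies present at any one node receive at most $k$ values. Then there is a total D-simulation of $\mathcal I[P]$ by $\mathcal I[\mathcal{SA}_k]$.

*Proof.* Let $S_0$ consist of the pairs $(X,X')$ with $l(X)=l(X')$. Let $S_{j+1}$ consist of those $(X,X')\in S_j$ such that, for every $Y$, some $Y'$ satisfies $Y\mathrel{S_j}Y'$ and $\chi(X\cap Y)\subseteq\chi(X'\cap Y')$. The models are finite, so $S_H=S_{H+1}$ for some $H$. Then $S_H$ is a D-simulation.

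To prove totality, fix $X$. Let $T$ be the tree of all sequences of facets $(X,Y_1,\dots,Y_j)$ with $0\le j\le H$. The children of a sequence are its extensions by one facet, and $X_p$ is the last entry of $p$.

The assumed assignment, together with the inputs of $X_p$, gives a facet $X'_p$ of $\mathcal I[\mathcal{SA}_k]$ for each node $p$. If adjacent nodes $p,p'$ share a final state, they share its copy. Consequently
$$\chi(X_p\cap X_{p'})\subseteq\chi(X'_p\cap X'_{p'}).$$
Every node of depth less than $H$ has a child for each facet $Y$. By induction on $j$, it follows that $X_p\mathrel{S_j}X'_p$ for all nodes $p$ of depth at most $H-j$. Taking $j=H$ shows that $S_H$ relates $X$ to some facet. ∎

### 4.2 Choosing ancestors in a window

We use the following case of [3, Theorem 1.4 and Proposition 1.17].

**Theorem 4.3 (Bonamy et al.).** For every $n$ there is an integer $R\ge1$ with the following property. The vertices of any finite graph $\Gamma$ of treewidth less than $n$ can be divided into two parts so that any two vertices joined by a path inside one part have distance at most $R$ in $\Gamma$.

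Fix such an $R$. Choose an integer $q\ge1$ with
$$\varepsilon:=(1-1/n)^q<\frac1{4nR},$$
and put $m=nq$. These constants depend only on $n$.

**Definition 4.4 (Window).** A *window of level $0$* is a time interval of length $n$. A *window of level $i+1$* consists of $m+1$ consecutive segments whose pieces are windows of level $i$. Thus a window of level $i$ has length
$$L_i=n\bigl((m+1)n^2\bigr)^i.$$

Let $W$ be a window of positive level, with segments $\sigma_j=[t_{j-1},t_j]$ for $1\le j\le m+1$. Let $y$ be a copy at time $t_{m+1}$.

- The segment $\sigma_j$ is *centered for $y$* if all members of $\mathrm{Anc}_{t_j}(y)$ have a common ancestor at time $t_{j-1}$.
- The copy $y$ is *focused* in $W$ if at least $q$ of $\sigma_1,\dots,\sigma_m$ are centered for $y$.

Until the end of Lemma 4.7, fix an $s$-rooted protocol with at least $L_s$ rounds and an execution tree $T$ for it. We consider the window $[0,L_s]$ of level $s$ and the windows in its recursive subdivision.

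**Lemma 4.5.** Let $W$ be a window of positive level. There is a map $\rho_W$ that sends each copy at the end of $W$ to one of its ancestors at the start of $W$ and has the following property.

For every node $p$ and every focused copy $y$ present at $p$, the map $\rho_W$ takes at most two values on the focused copies that are present at $p$ and share an ancestor with $y$ at time $t_m$.

*Proof.* For each copy $z$ at a time $t_j$, define a probability distribution $\nu_z$ on the copies at time $t_0$. If $j=0$, it is concentrated on $z$. Otherwise it is the average of the distributions $\nu_w$ for $w\in\mathrm{Anc}_{t_{j-1}}(z)$. Its support is $\mathrm{Anc}_{t_0}(z)$, which has at most $n$ elements.

Let $y$ be focused, and let $c$ be a copy at time $t_0$. Let $J_j$ be the smallest real interval containing $\nu_z(c)$ for all $z\in\mathrm{Anc}_{t_j}(y)$. Then $J_0\subseteq[0,1]$ and $J_j\subseteq J_{j-1}$.

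If $\sigma_j$ is centered for $y$, with common ancestor $w$, then $\nu_w$ has weight at least $1/n$ in each of the relevant averages. Hence
$$J_j\subseteq\tfrac1n\,\nu_w(c)+\bigl(1-\tfrac1n\bigr)J_{j-1}.$$
It follows that $J_m$ has length at most $\varepsilon$. Since $\nu_y(c)\in J_m$, we obtain
$$\|\nu_y-\nu_z\|_\infty\le\varepsilon\qquad\text{for every focused }y\text{ and every }z\in\mathrm{Anc}_{t_m}(y).\tag{4.1}$$

Let $\Gamma$ be the graph on all copies at time $t_{m+1}$ in which two distinct copies are adjacent if they are present at a common node and their distributions differ by at most $4\varepsilon$ in the maximum norm. Assign to each node of $T$ the $n$ vertices of $\Gamma$ present there. Each vertex is present on a subtree, and each edge is present at some node. This is a tree decomposition of width $n-1$.

Divide the vertices of $\Gamma$ as in Theorem 4.3, and call the connected components of the two induced subgraphs *cells*. In each cell choose a member $y_0$, and then a copy $c$ with $\nu_{y_0}(c)\ge1/n$. Every member $y$ of the cell satisfies
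$$\nu_y(c)\ge1/n-4\varepsilon R>0,$$
so $c$ is an ancestor of $y$. Define $\rho_W$ to be $c$ on the whole cell.

By (4.1), each copy described in the statement has a distribution within $2\varepsilon$ of $\nu_y$. These copies therefore form a clique in $\Gamma$. A clique meets at most one cell in each part, so $\rho_W$ takes at most two values on it. ∎

For copies that are not focused, we use the smaller windows.

**Definition 4.6.** By induction on the level of $W$, we define a map $\beta_W$ that sends each copy at the end of $W$ to one of its ancestors at the start of $W$. At level $0$, fix any such map.

Suppose that $W$ has positive level. Let $W'$ be a piece of one of its segments, and understand $Q$ and calmness relative to that segment. For a copy $z$ at the end of $W'$, define its *step across $W'$* as follows.

- If $z$ is calm, the step leads to $\beta_{W'}(z)$.
- Otherwise it leads to a fixed ancestor $z'$ of $z$ at the start of $W'$ with $Q(z')\subsetneq Q(z)$.

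Now let $y$ be a copy at the end of $W$. If $y$ is focused in $W$, put $\beta_W(y)=\rho_W(y)$. Otherwise obtain $\beta_W(y)$ from $y$ by taking the steps across all pieces of all segments of $W$, from the last to the first.

Within each segment these steps form a descent. Each step depends only on the piece and the current copy.

### 4.3 Non-existence for $k\ge 6s-4$

We bound the number of ancestors chosen at one node of $T$. The induction keeps track of groups of copies with disjoint pasts. On passing to a smaller window, the groups split, and each additional group pays for some of the ancestors chosen by focused copies.

**Lemma 4.7.** Let $W$ be a window of level $i$, and let $p$ be a node of $T$. Let $B_1,\dots,B_\ell$ be non-empty sets of copies at the end of $W$, all present at $p$, whose sets of ancestors at the start of $W$ are pairwise disjoint. If $\ell+i>s$ and $1\le h\le\ell$, then
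$$|\beta_W(B_1\cup\dots\cup B_h)|\le2h+6(s-\ell).$$

*Proof.* Lemma 3.1 gives $\ell\le s$. We argue by induction on $i$. For $i=0$ the hypothesis $\ell+i>s$ cannot hold, so assume $i\ge1$ and use the notation of Definition 4.4.

*Focused copies.* For each $e\le h$, choose a maximal family of focused members of $B_e$ whose sets of ancestors at time $t_m$ are pairwise disjoint. Let $f_e\ge0$ be its size, and put $F=\sum_{e\le h}f_e$. Every focused member of $B_e$ shares an ancestor at time $t_m$ with a member of this family. By Lemma 4.5,
$$\text{the focused members of }B_1\cup\dots\cup B_h\text{ have at most }2F\text{ images under }\beta_W.\tag{4.2}$$

Let $E$ be the set of indices $e\le h$ for which $B_e$ has a member that is not focused.

Suppose that $E=\emptyset$. Take the $F$ chosen copies and one member of each of $B_{h+1},\dots,B_\ell$. Their sets of ancestors at time $t_m$ are pairwise disjoint, and the last segment has length at least $n$. Lemma 3.1 gives $F+\ell-h\le s$. Thus
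$$2F\le2h+2(s-\ell)\le2h+6(s-\ell),$$
and (4.2) proves the claim. From now on, assume $E\ne\emptyset$.

*Splitting the groups.* Consider any segment $\sigma_j$. The steps of Definition 4.6 give a descent through $\sigma_j$ from each of the $n$ copies at time $t_j$ present at $p$. By Lemma 3.3(1), we can choose a piece $W'$ of $\sigma_j$ at whose end all these descents are calm.

For each $e\le\ell$, let $C_e$ be the set of copies at the end of $W'$ that lie on the descents beginning in $\mathrm{Anc}_{t_j}(B_e)$. Divide $C_e$ into classes according to the value of $Q$. Let $c_e\ge1$ be the number of classes, and put
$$g_j=\sum_{e\le\ell}(c_e-1).$$

The resulting $\ell+g_j$ classes have pairwise disjoint sets of ancestors at the start of $W'$. For two classes within one $C_e$, this is Lemma 3.3(2). For classes with different indices $e$, it follows from the hypothesis on $B_1,\dots,B_\ell$.

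We need two lower bounds on the numbers $g_j$.

- **$g_{m+1}\ge F-h$.** In the segment $\sigma_{m+1}$, the $f_e$ chosen members of $B_e$ have pairwise disjoint sets $Q$. Along their descents these sets remain non-empty and disjoint. So $c_e\ge f_e$ for every $e\le h$.
- **$g_j\ge|E|$ for some $j\le m$.** For each $e\in E$, choose $y_e\in B_e$ that is not focused. At most $q-1$ of the first $m$ segments are centered for $y_e$. Since $|E|(q-1)<nq=m$, some $\sigma_j$ with $j\le m$ is centered for none of the $y_e$. If $c_e=1$ for this segment and some $e\in E$, then any element of the common set $Q$ would be an ancestor of every member of $\mathrm{Anc}_{t_j}(y_e)$. This would make $\sigma_j$ centered for $y_e$. So $c_e\ge2$ for every $e\in E$.

Choose $j$ for which $g=g_j$ is largest, and let $W'$, $C_e$ and $c_e$ refer to this choice. Then
$$g\ge1\qquad\text{and}\qquad 2g\ge F-h+|E|.\tag{4.3}$$

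*The remaining copies.* The sets $C_e$ with $e\in E$ together contain at least one and at most $|E|+g$ classes. Apply the induction hypothesis to $W'$ and all $\ell+g$ classes, listing these classes first. This is allowed because $(\ell+g)+(i-1)>s$. We obtain
$$\Bigl|\beta_{W'}\Bigl(\bigcup_{e\in E}C_e\Bigr)\Bigr|\le2(|E|+g)+6(s-\ell-g).\tag{4.4}$$

Let $y\in B_e$, with $e\le h$, be a copy that is not focused in $W$. Then $e\in E$. The steps defining $\beta_W(y)$ pass through a member of $\mathrm{Anc}_{t_j}(B_e)$, and hence through some $z\in C_e$. Since $z$ is calm, the next copy is $\beta_{W'}(z)$. All further steps are determined by that copy. Therefore (4.4) also bounds the number of images under $\beta_W$ of all such $y$.

Adding (4.2) and (4.4), and using (4.3), gives
$$\begin{aligned}|\beta_W(B_1\cup\dots\cup B_h)|&\le2F+2(|E|+g)+6(s-\ell-g)\\&=2(F+|E|-2g)+6(s-\ell)\\&\le2h+6(s-\ell).\end{aligned}$$
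This completes the induction. ∎

**Theorem 4.8.** Let $s\ge1$, let $P$ be an $s$-rooted protocol with at least $L_s$ rounds, and let $k\ge6s-4$. Then there is a total D-simulation of $\mathcal I[P]$ by $\mathcal I[\mathcal{SA}_k]$. Consequently, $\mathcal L_{CD}^+$ contains no logical obstruction to the solvability of $\mathcal{SA}_k$ by $P$.

*Proof.* Take any execution tree for $P$, and let $W=[0,L_s]$ be the window of level $s$. Given a copy of a final state $x$, let $y$ be its ancestor at time $L_s$ that belongs to the same agent. Assign to it the input value in $\beta_W(y)$. This value lies in $\mathrm{seen}(x)$.

For a node $p$, apply Lemma 4.7 with $\ell=h=1$, taking $B_1$ to be all copies at time $L_s$ present at $p$. The number of values assigned at $p$ is at most $2+6(s-1)\le k$. Lemma 4.2 gives a total D-simulation, and Proposition 2.6 excludes obstructions. ∎

The maps $\rho_W$ depend on the whole tree, and different copies of one state may receive different values. The construction therefore does not give an algorithm for the task.

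**Example 4.9.** For $0\le f<n$, asynchronous rounds of message passing with up to $f$ crashes are modeled by the adversary in which each agent hears at least $n-f$ agents, itself included. Here $k$-set agreement is unsolvable for every $k\le f$ [12].

Each source component has at least $n-f$ members. Theorem 4.8 therefore excludes obstructions, after sufficiently many rounds, whenever
$$k\ge6\left\lfloor\frac n{n-f}\right\rfloor-4.$$
For instance, if $f<2n/3$, this covers every $k\ge8$, however large $f$ is.

### 4.4 Non-existence after two rounds of immediate snapshot

The case $s=1$ of Theorem 4.8 already proves the conjecture of [13]. When broadcasters exist, a direct simulation reduces the number of rounds to two.

**Theorem 4.10.** Let $P$ have at least two rounds, and suppose that the first two graphs of every sequence in $P$ each have a broadcaster. For every $k\ge2$, the language $\mathcal L_{CD}^+$ contains no logical obstruction to the solvability of $\mathcal{SA}_k$ by $P$. In particular, this holds for $P=\mathcal{IS}^r$, for all $n$ and all $r\ge2$.

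*Proof.* Call a value $u$ *safe at* a final state $x$ if every vertex of every facet containing $x$ has seen $u$.

We claim that every facet $X$ has a value that is safe at all its vertices. Let $u$ be the input of a broadcaster of its first graph. Every state of $X$ at time $1$ has seen $u$.

Suppose that $Y$ shares the final state of an agent $a$ with $X$. Then the two executions also share the state of $a$ at time $2$, and all its parents. One of these parents is the time-$1$ state of a broadcaster of the second graph of $Y$. This state has seen $u$, because it occurs in $X$. It is also an ancestor of every final state of $Y$. This proves the claim.

Relate $X=\{x_a\mid a\in\Pi\}$ to $\langle I,d\rangle$ if the following conditions hold.

1. $I$ is the input map of $X$.
2. $d(a)\in\mathrm{seen}(x_a)$ for every $a$.
3. There are values $u,w$ such that $d(\Pi)\subseteq\{u,w\}$, and $u$ is safe at $x_a$ whenever $d(a)\ne u$.

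Any $I,d$ satisfying these conditions define a facet of $\mathcal I[\mathcal{SA}_k]$. Condition 1 gives (Atom). The relation is total, since all agents can decide the value supplied by the claim.

For (D-Forth), let $X$ be related to $\langle I,d\rangle$, with $u,w$ as in condition 3. Let $Y$ be any facet, and put $A=\chi(X\cap Y)$. We keep the decisions of the agents in $A$ and choose the others as follows.

- **Case $|d(A)|\le1$.** Choose a value $u'$ that is safe at all vertices of $Y$, and let the agents outside $A$ decide $u'$. Conditions 2 and 3 hold for $Y$, with $u'$ in the role of $u$.
- **Case $|d(A)|=2$.** Some $a\in A$ has $d(a)\ne u$, so $u$ is safe at the vertex $x_a$ of $Y$. Hence all vertices of $Y$ have seen $u$. Let the agents outside $A$ decide $u$. Every agent with a different decision belongs to $A$, so conditions 2 and 3 still hold.

The relation is a total D-simulation, and Proposition 2.6 applies. ∎

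For $V^{in}=\Pi$ and $k<n$, an obstruction in $\mathcal L_D^+$ exists for $\mathcal{IS}^1$ [14]; see also [13, Theorem 4.4]. So, for all $2\le k<n$, the least number of rounds in the conjecture is exactly two.

## 5 Constructing logical obstructions for every number of rounds

### 5.1 An obstruction from a single graph

The familiar partition argument for set agreement (see, e.g., [1]) can be expressed by one formula of modal depth one. The reasoning is close to that used for the know-all model in [13, Section 5.4].

**Proposition 5.1.** Let $\mathcal G$ be an oblivious adversary, and let $1\le k<s(\mathcal G)$. For every $r$, the formula
$$\Phi_k=\bigvee_{\substack{U\subseteq V^{in}\\1\le|U|\le k}}\ \bigwedge_{a\in\Pi}\ \bigvee_{v\in U}\ \mathrm K_a\bigvee_{b\in\Pi}\mathtt{input}_b^v$$
is a logical obstruction to the solvability of $\mathcal{SA}_k$ by $\mathcal G^r$.

*Proof.* In $\mathcal I[\mathcal{SA}_k]$, an agent that decides $v$ knows that $v$ is an input. So $\Phi_k$ is true at $\langle I,d\rangle$, with $U=d(\Pi)$.

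Let $G\in\mathcal G$ have source components $Z_1,\dots,Z_s$, where $s=s(\mathcal G)$. Take an execution that uses $G$ in every round and gives input $j$ to all members of $Z_j$. An agent in $Z_j$ cannot distinguish it from the execution with the same graphs and all inputs equal to $j$. Thus $j$ is the only value it knows to be an input. A set $U$ witnessing $\Phi_k$ would have to contain $1,\dots,s$, which is impossible. ∎

### 5.2 Obstructions for independent pairs

Assume $n\ge2s$, and call $\{2j-1,2j\}$ the $j$-th *pair*, for $1\le j\le s$. Let $\mathcal H_s$ consist of the communication graphs with the following properties.

- In each pair, at least one member hears the other.
- No member of a pair hears an agent outside that pair.
- Every agent outside the pairs hears all agents.

Each of these graphs has exactly $s$ source components.

**Proposition 5.2.** For every $r$ and every $1\le k<2s$, the language $\mathcal L_D^+$ contains a logical obstruction to the solvability of $\mathcal{SA}_k$ by $\mathcal H_s^r$.

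*Proof.* By Proposition 2.6(2), it suffices to derive a contradiction from a total D-simulation $S$.

First, suppose that $X=\{x_a\mid a\in\Pi\}$ is related to $\langle I,d\rangle$. We show that $d(a)\in\mathrm{seen}(x_a)$. Replace by $I(a)$ the input of every agent whose initial state is not an ancestor of $x_a$. The resulting execution still contains $x_a$, and all its inputs lie in $\mathrm{seen}(x_a)$. By (D-Forth) and (Atom), $d(a)$ is one of these inputs.

Now consider only executions in which, for every $j$, both inputs of the $j$-th pair lie in $\{2j-1,2j\}$. In any related facet, that pair also decides within this set. Choose such an execution and a related facet so that the number of pairs whose members decide differently is as large as possible. Since $k<2s$, some pair $j$ decides a single value $v$.

The final states of this pair depend only on its own inputs and edges. As these vary, the states form the $r$-round immediate snapshot complex for two agents with binary inputs. This complex is a subdivision of a 4-cycle [11], and so is connected.

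Follow a sequence of adjacent edges in it, ending at an edge where both inputs differ from $v$. Keep the inputs and edges of all other pairs fixed. Consecutive executions then share the final states of all other pairs and of at least one member of pair $j$.

Apply (D-Forth) along this sequence. The other pairs retain their decisions. By maximality, the members of pair $j$ must continue to agree. One of them retains its decision at each step, so both continue to decide $v$. In the last execution neither has seen $v$, a contradiction. ∎

For an oblivious adversary $\mathcal G$, let $\kappa_K(\mathcal G)$ be the least $k\ge1$ such that, for some $r$, there is no obstruction in $\mathcal L_K^+$ to the solvability of $\mathcal{SA}_k$ by $\mathcal G^r$. Define $\kappa_D(\mathcal G)$ in the same way using $\mathcal L_D^+$. Theorems 3.4 and 4.8 and Propositions 5.1 and 5.2 give the following.

**Corollary 5.3.** Every oblivious adversary $\mathcal G$ satisfies
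$$s(\mathcal G)\le\kappa_K(\mathcal G)\le s(\mathcal G)+1,\qquad s(\mathcal G)\le\kappa_D(\mathcal G)\le6\,s(\mathcal G)-4.$$
For $n\ge2s$, the adversary $\mathcal H_s$ satisfies $s(\mathcal H_s)=s$ and $\kappa_D(\mathcal H_s)\ge2s$. The same bounds hold with $\mathcal L_{CK}^+$ and $\mathcal L_{CD}^+$ in place of $\mathcal L_K^+$ and $\mathcal L_D^+$.

## 6 Conclusion

We extended the non-existence theorem for three-process immediate snapshot to any number of processes and to arbitrary dynamic networks. For every oblivious adversary, the range of $k$ in which positive formulas about inputs refute $k$-set agreement for all numbers of rounds is determined, up to a constant factor, by the number of source components. For immediate snapshot and $k\ge2$, obstructions disappear at the second round.

With distributed knowledge, our bounds on the worst-case threshold for $s$ source components are $2s$ and $6s-4$. They coincide for $s=1$, and the exact value for $s\ge2$ remains open. We have also not determined the least number of rounds needed in Theorem 4.8.

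## References

1. M. Biely, P. Robinson, U. Schmid, M. Schwarz and K. Winkler. Gracefully degrading consensus and $k$-set agreement in directed dynamic networks. *Theoretical Computer Science* 726, 2018. arXiv:1501.02716.
2. P. Blackburn, M. de Rijke and Y. Venema. *Modal Logic*. Cambridge University Press, 2001.
3. M. Bonamy, N. Bousquet, L. Esperet, C. Groenland, C.-H. Liu, F. Pirot and A. Scott. Asymptotic dimension of minor-closed families and Assouad–Nagata dimension of surfaces. *Journal of the European Mathematical Society* 26, 2024. Numbering as in arXiv:2012.02435.
4. B. Charron-Bost, M. Függer and T. Nowak. Approximate consensus in highly dynamic networks: the role of averaging algorithms. *ICALP*, 2015. arXiv:1408.0620.
5. V. Dalmau, P. G. Kolaitis and M. Y. Vardi. Constraint satisfaction, bounded treewidth, and finite-variable logics. *CP*, 2002.
6. H. van Ditmarsch, É. Goubault, M. Lazić, J. Ledent and S. Rajsbaum. A dynamic epistemic logic analysis of equality negation and other epistemic covering tasks. *Journal of Logical and Algebraic Methods in Programming* 121, 2021.
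7. A. El-Hayek, M. Henzinger and S. Schmid. Asymptotically tight bounds on the time complexity of broadcast and its variants in dynamic networks. *ITCS*, 2023. arXiv:2211.10151.
8. M. Függer and T. Nowak. Asymptotic subspace consensus in dynamic networks. arXiv:2602.19121, 2026.
9. É. Goubault, M. Lazić, J. Ledent and S. Rajsbaum. A dynamic epistemic logic analysis of the equality negation task. arXiv:1909.03263, 2019.
10. É. Goubault, J. Ledent and S. Rajsbaum. A simplicial complex model for dynamic epistemic logic to study distributed task computability. *Information and Computation* 278, 2021.
11. M. Herlihy, D. Kozlov and S. Rajsbaum. *Distributed Computing Through Combinatorial Topology*. Morgan Kaufmann, 2013.
12. M. Herlihy, S. Rajsbaum and M. R. Tuttle. Unifying synchronous and asynchronous message-passing models. *PODC*, 1998.
13. S. Hoshino. Determining existence of logical obstructions to the distributed task solvability. arXiv:2203.05153, 2022.
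14. Y. Nishida. Impossibility of $k$-set agreement via dynamic epistemic logic (in Japanese). Master's thesis, Kyoto University, 2020.
15. S. Nishimura. Proving unsolvability of set agreement task with epistemic $\mu$-calculus. arXiv:2205.06452, 2022.
16. K. Yagi and S. Nishimura. Logical obstruction to set agreement tasks for superset-closed adversaries. arXiv:2011.13630, 2020.
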